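\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\Av}{\mathcal A}
\newcommand{\wt}{\widetilde}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Asymptotically optimal classification in models with switching regimes under symmetric noise of unknown law and unknown dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy\maketitle

\begin{abstract}
We study the division of a sample $x_n=h_{s_n}+\xi_n$ into regimes when the levels $h_a$, the switching mechanism, the law of the noise and its serial dependence are all unknown. The noise sequence is independent of the regimes and has the same law as its negative. We begin with two regimes, one of which prevails. In theorem 1 we prove that the law of the observations determines the laws of both hidden sequences. For theorem 2 the noise is also stationary and satisfies a strong mixing condition and a Cram\'er condition. The levels and the regime frequencies lie in a known compact set, and the regime sequence is otherwise arbitrary. We construct a classifier whose regret is at most $\sqrt{(C/b)^d/N}$ against the best rule with window length $d$ and resolution $b$, chosen with knowledge of the true regimes. In theorem 3 we deduce that a single classifier attains the Bayes error for all such noises and all stationary ergodic regime sequences. In theorem 4 we show that the worst-case regret is at least $c\min\{1,\sqrt{(2/b)^d/N}\}$ even for known levels and known independent Laplace noise. Thus the method is minimax optimal up to the value of $C$. The identification result and the upper bounds extend to vector observations, and to multiple regimes whose levels have distinct differences and whose one-dimensional mixture is identifiable. Identification is also studied for non-symmetric noise and for switching regressions.
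\end{abstract}

\section{Introduction}

This paper considers the retrospective classification of observations in stochastic models with switching regimes. Our goal is to separate ordinary and abnormal observations as accurately as a statistician who knows the whole model, without specifying either the switching mechanism or the dependence of the noise.

We first recall earlier work. Brodsky and Darkhovsky (2013) considered $\psi$-mixing observations with the density $(1-\epsilon)f_0(x)+\epsilon f_0(x-h)$, where $f_0$ is symmetric. They named the separation of the two kinds of observations as their primary goal. Their method sorts observations by the distance from the sample mean. Their optimality statement concerns the order of decay of testing and estimation errors, and their consistent estimates of $\epsilon$ and $h$ use $f_0$. They did not study how small the share of misclassified observations can be made.

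For independent observations, Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) showed that the symmetry of $f_0$ identifies this mixture when $0<\epsilon<1/2$. Butucea and Vandekerkhove (2014) gave $\sqrt N$-consistent Fourier estimates. These results concern the law of one observation. For dependent data the optimal classifier depends on all the joint laws.

The usual way to handle joint laws is to model them. Cosslett and Lee (1985) allowed serial correlation in a parametric switching model. Gassiat and Rousseau (2016) identified translation mixtures with dependent regimes and unknown independent noise. Gassiat, Le Corff and Leh\'ericy (2022) treated general signals, with a noise vector made of two independent blocks. Gassiat, Kaddouri and Naulet (2023) bounded the excess risk of the plug-in classifier in nonparametric hidden Markov models. In these nonparametric results it is independence in the noise that distinguishes it from the regimes.

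In universal denoising the regime sequence is arbitrary, and a method is compared with the best sliding-window rule. See Weissman et al.\ (2005) for finite alphabets, Dembo and Weissman (2005) for general outputs, Zhang and Weissman (2005) for noise with memory, and Viswanathan and Ordentlich (2009) for lower bounds. In all these papers the law of the noise is known. Gemelos, Sigurj\'onsson and Weissman (2006) showed that the Bayes error is in general unattainable for an unknown channel, even a binary symmetric one. For recent work on unknown channels see also Frey, Manton and Zhu (2026).

We consider two problems in which neither hidden sequence is assumed to be independent in time, Markov or parametric.

\medskip
{\it Splitting the dependence.} Serial dependence of the data may come from persistent regimes, from correlated noise, or from both. We need to recover the laws of the two sequences from the law of their sum.

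\medskip
{\it Classification without a training sample.} We need to label the observations almost as well as the best rule that inspects $d$ neighbouring observations. We also want to know how large $d$ may be for a sample of size $N$.

\medskip
We solve both problems for two regimes of unequal frequency and a noise sequence whose law is invariant under a change of sign. For the second problem we also impose mixing and Cram\'er conditions and bounds on the parameters. The minimax regret then has the same form as for known independent noise. In particular, windows of length proportional to $\ln N$ can be used, and this order cannot be improved.

Some ingredients of the proofs are known. The symmetrization equation is that of Hunter, Wang and Hettmansperger (2007), written for blocks of observations. It amounts to recovering a law from the phase of its Fourier transform, as in Hayes (1982) and Delaigle and Hall (2016). Division by averaging over complex circles goes back to Malgrange (1956) and Mahler (1962). The main new step is lemma 4. It shows that the splitting of a block of length $d$ is Lipschitz stable, with a constant that grows only exponentially in $d$, although the Fourier transforms of both hidden laws may have zeros.

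The paper is organized as follows. For univariate binary mixtures we state theorem 1 on identification, theorem 2 on the regret, theorem 3 on the Bayes error and theorem 4 on the lower bound. Theorem 5 describes what happens without symmetry. Theorems 6--8 deal with multiple regimes, vector observations and switching regressions. The longer proofs are given at the end.

\section{Univariate models}
\subsection{Binary mixtures}
\subsubsection{Problem statement and description of the classification method}

Let
\begin{equation}\label{model}
x_n=h_{s_n}+\xi_n,\qquad s_n\in\{1,2\},\qquad h_1\ne h_2 .
\end{equation}
Regime 1 is ordinary and regime 2 is abnormal. The sequence $(s_n)$ is either deterministic, or random and independent of $(\xi_n)$. Write $h=(h_1,h_2)$ and
$$
\Theta_2=\{(\lambda,h):\ \lambda_1>\lambda_2>0,\ \lambda_1+\lambda_2=1,\ h_1\ne h_2\}.
$$
For a vector, $|\cdot|$ is the sum and $|\cdot|_\infty$ is the maximum of the moduli of its coordinates.

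Fix a window length $d=2r+1$ and a resolution $0<b\le1$. We observe $x_{1-r},\dots,x_{N+r}$ and classify $x_1,\dots,x_N$. Put $Y_n=(x_{n-r},\dots,x_{n+r})$, and let $\kappa_b$ be the uniform density on $[-b/2,b/2]^d$.

A {\it rule} is a collection $g=(g_a)$ of nonnegative measurable functions on $\R^d$ with sum 1. It assigns $x_n$ to regime $a$ with probability $(g_a*\kappa_b)(Y_n)$, so its error is
$$
L_N(g)=1-\frac1N\sum_{n=1}^N(g_{s_n}*\kappa_b)(Y_n).
$$
Without the smoothing, a rule could memorize the labels of a continuous sample. A {\it classifier} $(\hat s_n)$ is any function of the whole sample, possibly randomized. Its {\it regret} is
$$
\Reg_N=\E\Big[\frac1N\sum_{n=1}^N\mathbb I\{\hat s_n\ne s_n\}-\min_gL_N(g)\Big].
$$
The competing rule is thus selected after the true regimes have been revealed.

Fix a compact set $\Theta\subset\Theta_2$ and constants $0<H\le1$, $K\ge1$. A {\it trial model} is a triple $(h,p,Q)$ of the following kind. First, $p$ is a law on regime words $w=(w_1,\dots,w_d)$, and the law $\lambda$ of the central letter satisfies $(\lambda,h)\in\Theta$. Second, $Q$ is a law on $\R^d$, invariant under $y\mapsto-y$, with $\int e^{H|y|}Q(dy)\le K^d$. Put $h_w=(h_{w_1},\dots,h_{w_d})$ and
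$$
J_a=\sum_{w:\,w_{r+1}=a}p(w)\,Q(\cdot-h_w),\qquad P=\sum_aJ_a .
$$
For a signed measure $R$ define
$$
[R]_b^2=b^d\int(R*\kappa_b)^2(y)\,e^{H|y|/2}\,dy .
$$

The method has three steps.

1) Compute the empirical law $P_N$ of $Y_1,\dots,Y_N$.

2) Find a trial model $(\hat h,\hat p,\hat Q)$ at which the statistic
$$
\Psi_N(h,p,Q)=[P_N-P]_b+[P_N-P]_1
$$
is within $N^{-1/2}$ of its infimum. A search over a countable dense set of trial models makes this choice measurable.

3) Apply the rule $\hat g$ which at each point $y$ selects a regime maximizing $(\hat J_a*\kappa_b)(y)$.

\subsubsection{Main results}

We use the following assumptions on the noise.

\medskip
A1. {\bf Symmetry.} The sequences $(\xi_n)$ and $(-\xi_n)$ have the same law.

\medskip
A2. {\bf Mixing condition.} The noise is stationary and $\sum_{l\ge1}\alpha(l)^{1/2}\le K$. Here $\alpha(l)$ is the supremum of $|\Pp(U\cap V)-\Pp(U)\Pp(V)|$ over $U\in\sigma(\xi_n,n\le0)$ and $V\in\sigma(\xi_n,n\ge l)$.

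\medskip
A3. {\bf Cram\'er condition.} $\E\exp(H\sum_{n=1}^m|\xi_n|)\le K^m$ for all $m\ge1$.

\medskip
In A1 all signs are changed at once. This permits any autocorrelation function, and it holds for linear filters of independent symmetric innovations. No density is required. Centered stationary Gaussian ARMA sequences satisfy A1--A3 with suitable constants. Condition A3 also holds for any stationary $\psi$-mixing sequence with an exponential moment: apply H\"older's inequality over the residue classes modulo an $l$ with $\psi(l)\le1$.

The first theorem needs no moments, stationarity or mixing. It applies to finite and infinite sequences.

\begin{theorem}
Among the models \eqref{model} which satisfy A1 and have $0<\Pp\{s_n=2\}<1/2$ for all $n$, the law of $(x_n)$ determines $h$, the law of $(s_n)$ and the law of $(\xi_n)$.
\end{theorem}

The next theorem is our main result. Let $p_N$ be the empirical law of the words $(s_{n-r},\dots,s_{n+r})$, $1\le n\le N$. Let $\lambda_N$ be the vector of frequencies of the regimes among $s_1,\dots,s_N$.

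\begin{theorem}
There is a constant $C$, depending only on $\Theta,H,K$, with the following property. Suppose A1--A3 hold and $(s_n)$ is any deterministic sequence with $(\lambda_N,h)\in\Theta$. Then for all $N,d,b$ the proposed method satisfies
$$
\Reg_N\le\sqrt{\frac{(C/b)^d}{N}},\qquad
\E|\hat h-h|+\E\sum_w|\hat p(w)-p_N(w)|\le\frac{C^d}{\sqrt N}.
$$
\end{theorem}

For example, let the regimes form an ergodic Markov chain whose stationary law and levels give an interior point of $\Theta$. Taking $d=3$, we estimate its transition matrix at the rate $N^{-1/2}$ without a model for the serial correlation of the noise.

For stationary sequences define the Bayes error
$$
R^*=1-\E\max_a\Pp\{s_0=a\mid x_n,\ n\in\mathbb Z\}.
$$
No classifier has a smaller expected error, even if it knows the model.

\begin{theorem}
There is a single sequence of classifiers, based on $x_1,\dots,x_N$, such that
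$$
\frac1N\sum_{n=1}^N\Pp\{\hat s_n\ne s_n\}\to R^*
$$
for all $h_1\ne h_2$, every noise satisfying A1--A3 with some constants, and every stationary ergodic sequence $(s_n)$, independent of the noise, with $0\le\Pp\{s_0=2\}<1/2$.
\end{theorem}

Theorems 1--3 are proved at the end of the paper.

\subsubsection{The choice of the window and the resolution}

For fixed $b$, the regret bound tends to zero as a power of $N$ whenever $d\le c\ln N$ with $c<1/\ln(C/b)$.

Now fix $d$. Suppose the regimes are stationary and $\Pp\{s_0=2\mid Y_0=y\}$ is Lipschitz in $y$. Smoothing changes the Bayes rule for this window only where this probability is within $O(b)$ of $1/2$. So the choice $b=N^{-1/(d+2)}$ gives an excess error over that rule of at most $O(N^{-1/(d+2)})+\Pp\{(\lambda_N,h)\notin\Theta\}$.

\medskip
{\bf Example.} Let the regimes be i.i.d.\ with $0<\Pp\{s_n=2\}<1/2$. Let the noise be a Gaussian autoregression of order one with variance 1 and coefficient $\varrho$. The least error of a rule based on $x_n$ alone is positive and does not depend on $\varrho$. However, $R^*\to0$ as $\varrho\to1$. Indeed, the noise becomes nearly constant on long windows, and subtraction of the window median reveals the regime. The classifier of theorem 3 attains $R^*$ for each $\varrho$ without knowing the form of the noise.

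\subsubsection{Asymptotic optimality}

We now bound from below the regret of classifiers which know the levels and the law of the noise. As in Viswanathan and Ordentlich (2009), we use a model in which two decisions are tied.

\begin{theorem}
Let $0<\epsilon<1/2$, $h_1=0$ and $h_2=\ln((1-\epsilon)/\epsilon)$. Let the $\xi_n$ be independent with density $e^{-|x|}/2$. Suppose $((1-\epsilon,\epsilon),h)$ is an interior point of $\Theta$. Then there are $c>0$ and $N_0$ such that for all $N\ge N_0$, all $d,b$ and every classifier, some deterministic regime sequence with $(\lambda_N,h)\in\Theta$ gives
$$
\Reg_N\ge c\min\Big\{1,\sqrt{\frac{(2/b)^d}{N}}\Big\}.
$$
\end{theorem}

{\bf Proof.} Take i.i.d.\ regimes with $\Pp\{s_n=2\}=\epsilon$. Given the observations, they remain independent, and the odds of $s_n=2$ equal $\exp(|x_n|-|x_n-h_2|-h_2)$. These odds are at most 1, with equality for $x_n\ge h_2$. Hence every classifier has expected error at least $\epsilon$. On the other hand,
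$$
\min_gL_N(g)=\lambda_{N,2}-\int U_+(y)\,dy,\qquad
U(y)=\frac1N\sum_{n=1}^N(-1)^{s_n}\kappa_b(y-Y_n).
$$
So the average regret is at least $\int\E U_+$.

Let $S$ be the set of $y$ whose central coordinate is at least $h_2+1/2$. Let $m(y)$ count the windows with $|Y_n-y|_\infty\le b/2$. For $y\in S$, given the observations, $Nb^dU(y)$ is a sum of $m(y)$ independent fair signs. Khintchine's inequality gives $\E U_+(y)\ge\E\sqrt{m(y)}/(4Nb^d)$.

Put $\tau(y)=\Pp\{|Y_1-y|_\infty\le b/2\}$. The $x_n$ are independent with density at most $1/2$, so $\tau\le(b/2)^d$. Two windows at lag $l<d$ are both counted with probability at most $\tau(b/2)^l$. At larger lags they are independent. Thus $\E m=N\tau$ and $\E m^2\le(N\tau)^2+3N\tau$. By H\"older's inequality,
$$
\E\sqrt m\ge\frac{(\E m)^{3/2}}{(\E m^2)^{1/2}}\ge\frac{N\tau}{\sqrt{N(b/2)^d+3}} .
$$
Also $\int_S\tau\ge b^d\,\Pp\{x_1\ge h_2+1\}=b^d\epsilon/e$. Therefore the average regret is at least
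$$
\frac{\epsilon}{4e\sqrt{N(b/2)^d+3}}\ge\frac{\epsilon}{4e\sqrt{N+3}} .
$$
Sequences with $(\lambda_N,h)\notin\Theta$ have regret at most 1 and exponentially small total probability. For $N\ge N_0$ they contribute at most half of this bound. Theorem 4 is proved.

\medskip
Suppose $\Theta,H,K$ admit the model of theorem 4. Then theorems 2 and 4 determine the minimax regret up to the base of the exponential in $d$. For fixed $d$ they determine it up to a constant factor, uniformly in $b$ and $N\ge N_0$. For $d\ge\log_2N$ the worst-case regret stays away from zero even when the noise is known.

\subsubsection{Generalizations: noise without joint symmetry}

One may try to replace A1 by knowledge of the one-dimensional laws. Fix $h_1=0$, $h_2\ne0$, $0<\epsilon<1/2$ and a positive density $f_0$ with $\int e^{H|x|}f_0<\infty$. Define, almost everywhere,
$$
V(x)=\frac1{f_0(x)}\sum_{m\ge0}\Big(-\frac{\epsilon}{1-\epsilon}\Big)^mf_0(x-mh_2).
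$$

\begin{theorem}
Consider all models \eqref{model} in which $\Pp\{s_n=2\}=\epsilon$ and $\xi_n$ has the density $f_0$ for each $n$.

1) If $\int|V|^tf_0=\infty$ for some $1\le t<\infty$, then the law of $(x_n)$ determines the laws of $(s_n)$ and $(\xi_n)$. This is the case for Gaussian $f_0$.

2) If $V$ is bounded, then the law of $(x_1,x_2)$ does not in general determine the law of $(s_1,s_2)$. This is the case for $f_0(x)=e^{-|x|}/2$ and $\epsilon e^{|h_2|}<1-\epsilon$.
\end{theorem}

Part 2 shows that A1 in theorem 1 cannot be weakened to the symmetry of each $\xi_n$.

\subsection{Multiple switchings}

Now let $s_n\in\{1,\dots,k\}$, where $k\ge3$ is known. For positive weights $\lambda$ with sum 1 and levels $h$, put $\varphi(t)=\sum_a\lambda_ae^{it\cdot h_a}$. Call an open set $\Theta_k$ of such pairs {\it admissible} if

(i) at each of its points the differences $h_a-h_l$, $a\ne l$, are pairwise distinct;

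(ii) for any two different points, with functions $\varphi$ and $\varphi'$, the function $\varphi(t)\varphi'(-t)$ is not even.

Primes never denote derivatives in this paper. Condition (ii) says that the one-dimensional mixture with unknown symmetric noise is identifiable on $\Theta_k$. It is therefore needed already for independent observations.

Hunter, Wang and Hettmansperger (2007, Theorems 1 and 2, Corollary 1) proved (ii) for $\Theta_2$. They also proved it for $k=3$ when $h_1<h_2<h_3$ and $(h_2-h_1)/(h_3-h_2)\notin\{1/3,1/2,1,2,3\}$. These two sets also satisfy (i). For any $k\ge3$, the proof of lemma 3 shows that every point satisfying (i) has an admissible neighbourhood.

\begin{theorem}
Let $\Theta_k$ be a given admissible set. Theorem 2 holds for every compact $\Theta\subset\Theta_k$. Theorems 1 and 3 hold when their conditions on the regime probabilities and levels are replaced by the requirement that, for each $n$, the law of $s_n$ and the levels form a point of $\Theta_k$.
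\end{theorem}

\section{Multivariate models}
\subsection{Multivariate classification}

Let $x_n$, $h_a$ and $\xi_n$ take values in $\R^q$, with $q$ fixed. The windows now lie in $\R^{qd}$, and $b^d$ is replaced by $b^{qd}$ in the definition of $[R]_b$. All other definitions stay the same. The coordinates of the noise may be dependent. The set $\Theta_2$ still satisfies (i) and (ii). To see (ii), apply the univariate result to the projections on the dense set of directions which separate both pairs of levels.

\begin{theorem}
Theorems 1--3 and 6 hold for observations in $\R^q$, with the regret bound $\sqrt{(C/b)^{qd}/N}$.
\end{theorem}

\subsection{Switching regressions}

Consider $y_n=z_n^\top\beta_{s_n}+u_n$ for $1\le n\le d$, with $s_n\in\{1,2\}$ and observed predictors $Z=(z_1,\dots,z_d)$.

\begin{theorem}
Suppose that, given $Z$, the vectors $s$ and $u$ are independent and $u$ has the same law as $-u$. Suppose that almost surely $0<\Pp\{s_n=2\mid Z\}<1/2$ and $z_n^\top(\beta_2-\beta_1)\ne0$ for all $n$. Suppose also that $z_1$ is not concentrated on a proper linear subspace. Then the law of $(y,Z)$ determines $\beta_1$, $\beta_2$ and the conditional laws of $s$ and $u$ given $Z$.
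\end{theorem}

{\bf Proof.} Condition on $Z$. Theorem 1 for one observation determines $z_n^\top\beta_1$ and $z_n^\top\beta_2$, and hence $\beta_1,\beta_2$. The variables $(y_n-z_n^\top\beta_1)/z_n^\top(\beta_2-\beta_1)$ follow model \eqref{model} with levels $0,1$ and satisfy A1. A second application of theorem 1 finishes the proof.

\section*{Conclusion}

We have shown that a prevailing regime and the sign symmetry of the noise suffice to split a two-regime switching process into its hidden components. Under mixing and Cram\'er conditions, the sample can be classified asymptotically with the Bayes error. On compact parameter sets the regret of the method is minimax optimal up to the base of the exponential in the window length. We have not determined this base. We also make no claim about the computational cost of step 2.

\section*{Proofs of theorems}

We prove theorems 1--3 for all $k\ge2$ and $q\ge1$ at once. This also proves theorems 6 and 7.

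Constants $c,C>0$ depend only on $\Theta,H,K,k,q$ and may change from line to line. Constant factors and powers of $d$ are absorbed in $C^d$. Put $\eta=H/12$. For $z=(z_1,\dots,z_d)\in(\mathbb C^q)^d$ write $F^-(z)=F(-z)$, and for a measure $R$ write $\wt R(z)=\int e^{iz\cdot x}R(dx)$.

Fix the levels $h$ of a point of $\Theta$. Let $\Gamma$ be one of the four sets $\{h_a\}$, $\{-h_a\}$, $\{h_a-h_l\}$, $\{h_a+h_l\}$. By a {\it polynomial} we mean a function
$$
f(z)=\sum_{\omega\in\Gamma^d}c_\omega e^{iz\cdot\omega},\qquad \|f\|=\sum_\omega|c_\omega|,
$$
or a function of this form in fewer of the variables $z_j$. Clearly $|f(z)|\le C^d\|f\|$ for $|\mathrm{Im}\,z|_\infty\le1$.

By (i) and compactness, different points of each $\Gamma$ are at distance at least $c$. A bounded number of sufficiently thin slabs cannot cover the unit sphere. So there is a unit vector $v\in\R^q$ along which the projections of different points of each $\Gamma$ are still at distance at least $c$. Let $\Av F(z)$ be the mean of $F(z_1+\zeta_1v,\dots,z_d+\zeta_dv)$, where the $\zeta_j$ are independent and uniform on the complex circle $|\zeta|=\eta$.

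\begin{lemma}
There is a constant $0<\gamma\le1$ such that for every polynomial $f\ne0$ and $|\mathrm{Im}\,z|_\infty\le1$,
\begin{equation}\label{neg}
\Av|f|^{-\gamma}(z)\le C^d\|f\|^{-\gamma},\qquad \|f\|\le C^d\exp\Av\ln|f|(z).
\end{equation}
If $F$ is holomorphic near the closed polydisc of radius $\eta$ about $z$, then
\begin{equation}\label{div}
\|f\|\,|F(z)|\le\|f\|\exp\Av\ln|F|(z)\le C^d\Av|fF|(z).
\end{equation}
\end{lemma}

{\bf Proof.} Consider the functions $\sum_lc_le^{i\zeta\omega_l}$ of one complex variable which have at most $k^2$ terms, $\max|c_l|=1$, and real frequencies bounded by $C$ and separated by $c$. They form a compact family of nonzero entire functions.

By Hurwitz's theorem, each member has a neighbourhood in which all functions have the form $g(\zeta)\prod_{l=1}^n(\zeta-a_l)$, with $n$ fixed and $|g|$ uniformly bounded below on $|\zeta|\le\eta$. If $n\gamma\le1/2$, H\"older's inequality bounds the mean of $\prod|\zeta-a_l|^{-\gamma}$ over $|\zeta|=\eta$, uniformly in the $a_l$. A finite subcover gives one $\gamma$ and one bound for the whole family.

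Hence averaging $|f|^{-\gamma}$ over $\zeta_1$ gives at most $C|f_{\omega_1}|^{-\gamma}$ for every $\omega_1\in\Gamma$, where $f_{\omega_1}$ is the coefficient of $e^{iz_1\cdot\omega_1}$. This coefficient is a polynomial in the other variables. Repeating the argument gives $\Av|f|^{-\gamma}\le C^d|c_\omega|^{-\gamma}$ for each $\omega$. The largest coefficient has modulus at least $k^{-2d}\|f\|$, which proves the first inequality in \eqref{neg}. The second follows from Jensen's inequality.

The first inequality in \eqref{div} is the subharmonicity of $\ln|F|$ in each $\zeta_j$. For the second, use \eqref{neg} and then Jensen's inequality for $\ln|fF|$. \qed

\medskip
Let $2c_0$ be the minimum over $\Theta$ of the weights $\lambda_a$ and, if $k=2$, also of $\lambda_1-\lambda_2$. Call a law $p$ on words {\it nondegenerate} if these quantities are at least $c_0$ for the law of each of its $d$ letters. Put $A(z)=\sum_wp(w)e^{iz\cdot h_w}$.

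Let $B$ and $G$ be polynomials in all $d$ variables, with $\Gamma=\{h_a\}$ and $\Gamma=\{-h_a\}$ respectively. For a position $j$ write
$$
A=\sum_aA_ae^{iz_j\cdot h_a},\qquad B=\sum_aB_ae^{iz_j\cdot h_a},\qquad G=\sum_aG_ae^{-iz_j\cdot h_a},
$$
where the coefficients do not depend on $z_j$. Define
$$
D=AG-A^-B,\qquad W_{al}=A_aB_l-A_lB_a .
$$

\begin{lemma}
If $p$ is nondegenerate, then $\|W_{al}\|\le C^d\|D\|$ for all $j,a,l$. If also $B(0)=1$, then $\|B-A\|\le C^d\|D\|$.
\end{lemma}

{\bf Proof.} Expand $D$ in $z_j$. By (i), its coefficients at the frequencies $h_a-h_l$, $a\ne l$, and $0$ are
$$
D_{al}=A_aG_l-A_l^-B_a,\qquad D_0=\sum_a(A_aG_a-A_a^-B_a).
$$
We eliminate $G$. For $k=2$, direct multiplication gives
$$
(A_1A_1^--A_2A_2^-)W_{12}=A_1A_2D_0-A_1^2D_{21}-A_2^2D_{12}.
$$
For $k\ge3$ and $m\notin\{a,l\}$,
$$
A_m^-W_{al}=A_lD_{am}-A_aD_{lm}.
$$
In both cases the left side is $MW_{al}$, where $M$ is a polynomial with $\|M\|\ge M(0)\ge c_0$. The right side is at most $C^d\|D\|$ in modulus for $|z|_\infty\le\eta$. By lemma 1,
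$$
\|M\|\,\|W_{al}\|\le C^d\Av|MW_{al}|(0)\le C^d\|D\|.
$$
This is the first assertion.

Let $A_{(j)},B_{(j)}$ be obtained by setting $z_{j+1}=\dots=z_d=0$. Then $\|A_{(j)}\|=1$ and $A_{(0)}=B_{(0)}=1$. The function $T_j=B_{(j)}A_{(j-1)}-B_{(j-1)}A_{(j)}$ equals $\sum_{a,l}W_{al}e^{iz_j\cdot h_l}$ for position $j$, with the later variables set to zero. Thus $|T_j|\le C^d\|D\|$ for $|z|_\infty\le\eta$. Telescoping the ratios $B_{(j)}/A_{(j)}$ gives
$$
B-A=A\sum_{j=1}^d\frac{T_j}{A_{(j)}A_{(j-1)}} .
$$
Subadditivity of $x^{\gamma/2}$, the Cauchy--Schwarz inequality and \eqref{neg} yield $\Av|B-A|^{\gamma/2}(0)\le(C^d\|D\|)^{\gamma/2}$. The second inequality in \eqref{neg} and Jensen's inequality complete the proof. \qed

\begin{lemma}
Fix $t_0>0$. For any two points of $\Theta$,
$$
|\lambda-\lambda'|+|h-h'|\le C\sup_{t\in\R^q,\,|t|\le t_0}|\varphi(t)\varphi'(-t)-\varphi(-t)\varphi'(t)|,
$$
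where $C$ may also depend on $t_0$.
\end{lemma}

{\bf Proof.} Otherwise there are pairs of different points for which the ratio of the supremum to the left side tends to zero. By compactness and (ii), along a subsequence both points tend to the same $(\lambda,h)$. We may assume that their normalized differences tend to some $(\dot\lambda,\dot h)\ne0$, where $\sum\dot\lambda_a=0$. Put $\rho_a(t)=\dot\lambda_a/\lambda_a+it\cdot\dot h_a$. In the limit,
$$
\sum_{a,l}\lambda_a\lambda_l\big(\rho_l(-t)-\rho_a(t)\big)e^{it\cdot(h_a-h_l)}=0
$$
near the origin, and hence everywhere.

Exponentials with different frequencies are linearly independent over the affine functions. So (i) gives $\rho_a(t)=\rho_l(-t)$ for $a\ne l$. All the ratios $\dot\lambda_a/\lambda_a$ are therefore equal, and $\dot\lambda=0$. Also $\dot h_a=-\dot h_l$ for $a\ne l$, which gives $\dot h=0$ if $k\ge3$. If $k=2$, the zero frequency gives $(\lambda_1^2-\lambda_2^2)\dot h_1=0$, and again $\dot h=0$. This is a contradiction. \qed

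\bigskip
{\bf Proof of theorem 1.}

Take two models with the same law of observations, and consider any finite block. Let $Q,Q'$ be the laws of their noise blocks and $A,A'$ the characteristic functions of their blocks of levels. For real arguments, $A\wt Q=A'\wt Q'$, and $\wt Q,\wt Q'$ are even. Hence $(AA'^--A^-A')\wt Q=0$. Since $\wt Q\ne0$ near the origin, analyticity gives $AA'^--A^-A'\equiv0$.

For a block of length one, (ii) now gives $h=h'$. For a general block, apply lemma 2 with $B=A'$ and $G=A'^-$. Here we take $H=1$ and let $\Theta$ consist of the finitely many marginal parameters of the block. We get $A=A'$. The real zero set of $A$ is nowhere dense, so $\wt Q=\wt Q'$ by continuity. Theorem 1 is proved.

\bigskip
{\bf Proof of theorem 2.}

We first prove the deterministic stability estimate.

\begin{lemma}
Let $(h,p,Q)$ and $(h',p',Q')$ be trial models. Suppose $p$ is nondegenerate and $Q$ is the law of a block of a stationary noise satisfying A3. Put $\delta=[P-P']_b+[P-P']_1$. Then
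$$
|h-h'|+\sum_w|p(w)-p'(w)|+b^{qd/2}\sum_a\int|(J_a-J'_a)*\kappa_b|\le C^d\delta .
$$
\end{lemma}

{\bf Proof.} Put $\chi=\wt\kappa_b$, and let $\|F\|_{(y)}$ be the $L^2(dt)$ norm of $F(t+iy)$. For a signed measure $R$, Plancherel's theorem gives
$$
\|\wt R\chi\|_{(y)}^2=(2\pi)^{qd}\int(R*\kappa_b)^2(x)\,e^{-2y\cdot x}dx .
$$
We have $e^{2\eta|x|}\le\sum_{y\in\{\pm\eta\}^{qd}}e^{-2y\cdot x}$ and $6\eta=H/2$. So the Cauchy--Schwarz inequality gives
\begin{gather}
\int|R*\kappa_b|\le C^d\sup_{|y|_\infty\le\eta}\|\wt R\chi\|_{(y)},\qquad
\sup_{|y|_\infty\le3\eta}\|\wt R\chi\|_{(y)}\le C^db^{-qd/2}[R]_b,\label{pl}\\
|\wt R(z)|\le C^d[R]_1\quad\text{for }|z|_\infty\le\eta.\label{pt}
\end{gather}
In \eqref{pt} we also used $|\wt\kappa_1(z)|\ge c^d$. A unit mass at $x$ satisfies
\begin{equation}\label{unit}
[\delta_x]_b\le C^de^{H|x|/4},
\end{equation}
and therefore $[Q']_b\le C^d$.

Let $A'(z)=\sum_wp'(w)e^{iz\cdot h'_w}$ and $\Delta=\wt P-\wt P'=A\wt Q-A'\wt Q'$. All these transforms are holomorphic for $|\mathrm{Im}\,z|_\infty<H$.

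\medskip
1) {\it The levels.} Symmetry of $Q$ and $Q'$ gives
$$
(AA'^--A^-A')\wt Q=A'^-\Delta-A'\Delta^- .
$$
Set all variables except the central one to zero, and let the central one be a real vector $t$. By A3, $|\wt Q|\ge1/2$ for $|t|\le t_0$, where $t_0\le\eta$ does not depend on $d$. Lemma 3 and \eqref{pt} give $|h-h'|\le C^d\delta$.

\medskip
2) {\it Comparison near a real frequency.} Fix $t\in\R^{qd}$ and define
$$
B(z)=\sum_wp'(w)e^{it\cdot h'_w}e^{i(z-t)\cdot h_w},\qquad
G(z)=\sum_wp'(w)e^{-it\cdot h'_w}e^{-i(z-t)\cdot h_w}.
$$
These polynomials have the frequencies required in lemma 2, and $\|B\|=1$. For $|z-t|_\infty\le3\eta$ they differ from $A'$ and $A'^-$ by at most $C^d|h-h'|$. This bound is uniform in $t$. It also holds for sums over any subset of the words.

For $D=AG-A^-B$, symmetry gives
$$
D\wt Q=G\Delta-B\Delta^-+(GA'-BA'^-)\wt Q'.
$$
Put $\mathcal E=|\Delta|+|\Delta^-|+|h-h'|\,|\wt Q'|$. This function does not depend on $t$, and
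\begin{equation}\label{DQ}
|D\wt Q|\le C^d\mathcal E\qquad\text{for }|z-t|_\infty\le3\eta .
\end{equation}

\medskip
3) {\it The law of the words.} Take $t=0$. Since $\wt Q(0)=1$, relations \eqref{div}, \eqref{DQ}, \eqref{pt} and step 1 give $\|D\|\le C^d\Av\mathcal E(0)\le C^d\delta$. Here $B(0)=1$, so lemma 2 yields $\sum_w|p(w)-p'(w)|=\|A-B\|\le C^d\delta$.

\medskip
4) {\it The joint law of the regime and the window.} Let $t$ be arbitrary again. Denote by $A^a,B^a,A'^a$ the parts of $A,B,A'$ formed by the words with central letter $a$. Then $\wt J_a=A^a\wt Q$, $\wt J'_a=A'^a\wt Q'$, and
\begin{equation}\label{id}
B(\wt J_a-\wt J'_a)=(A^aB-B^aA)\wt Q+B^a\Delta+(B^aA'-BA'^a)\wt Q'.
\end{equation}
Let $|z-t|_\infty\le2\eta$. The last two terms are at most $C^d\mathcal E$ in modulus. For the central position $j$,
$$
A^aB-B^aA=\sum_lW_{al}e^{iz_j\cdot(h_a+h_l)},
$$
which has modulus at most $C^d\|D\|$ by lemma 2. Applying \eqref{div} with $f=D$ and $F=\wt Q\chi$, and then \eqref{DQ}, we get
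$$
\|D\|\,|\wt Q\chi|\le C^d\Av(\mathcal E|\chi|).
$$
Thus no lower bound on $|\wt Q|$ is needed. Multiplying \eqref{id} by $\chi$, we obtain
$$
|B(\wt J_a-\wt J'_a)\chi|\le C^d\big(\mathcal E|\chi|+\Av(\mathcal E|\chi|)\big).
$$
Now apply \eqref{div} with $f=B$ at $z=t+iy$, where $|y|_\infty\le\eta$:
$$
|(\wt J_a-\wt J'_a)\chi|(t+iy)\le C^d(\Av+\Av^2)(\mathcal E|\chi|)(t+iy).
$$
The auxiliary polynomials no longer appear, and this inequality holds for every $t$. The operator $\Av$ is an average of shifts whose imaginary parts are at most $\eta$ in each coordinate. So Minkowski's inequality, \eqref{pl} and the evenness of $\chi$ give
$$
\int|(J_a-J'_a)*\kappa_b|\le C^d\sup_{|y|_\infty\le3\eta}\|\mathcal E\chi\|_{(y)}
\le C^db^{-qd/2}\big([P-P']_b+|h-h'|\,[Q']_b\big).
$$
Together with step 1, this proves the lemma. \qed

\medskip
We return to the sample. The law of each letter under $p_N$ differs from $\lambda_N$ by at most $r/N$ in each entry. If $r/N>c_0/2$, both bounds of the theorem are trivial for large $C$. So we may assume that $p_N$ is nondegenerate.

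Let $Q$ be the law of a noise block. Then $(h,p_N,Q)$ is a trial model; denote its measures by $J_a$ and $P$. Put
$$
U_n=\mathbb I\{s_n=a\}\,\delta_{Y_n},\qquad J_{N,a}=\frac1N\sum_{n=1}^NU_n .
$$
Then $\E J_{N,a}=J_a$ and $\sum_aJ_{N,a}=P_N$.

Regard the $U_n$ as elements of the separable Hilbert space with norm $[\cdot]_b$. By \eqref{unit} and A3, $\E[U_n]_b^4\le C^d$. We use the covariance inequality of Dehling and Philipp (1982, Lemma 2.2): if two Hilbert-valued variables $U,U'$ have strong mixing coefficient $\alpha$, then
$$
|\E\langle U,U'\rangle-\langle\E U,\E U'\rangle|\le15\,\alpha^{1/2}\big(\E\|U\|^4\,\E\|U'\|^4\big)^{1/4}.
$$
At lag $l\ge d$ the coefficient is at most $\alpha(l-d+1)$. At smaller lags it is at most 1. Summation over pairs gives
\begin{equation}\label{var}
\E[J_{N,a}-J_a]_b^2\le C^d(d+K)/N\le C^d/N .
\end{equation}
The same bound holds with $b=1$. By step 2 of the method,
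$$
\E\big([P-\hat P]_b+[P-\hat P]_1\big)\le2\,\E\Psi_N(h,p_N,Q)+N^{-1/2}\le C^d/\sqrt N .
$$
Lemma 4 now gives the bound for $\hat h$ and $\hat p$.

Finally, $L_N(g)=1-\sum_a\int g_a\,(J_{N,a}*\kappa_b)$. The rule $\hat g$ minimizes the same expression with $\hat J_a$ in place of $J_{N,a}$. Since $|g_a-\hat g_a|\le1$,
$$
L_N(\hat g)-\min_gL_N(g)\le\sum_a\int|(J_{N,a}-J_a)*\kappa_b|+\sum_a\int|(J_a-\hat J_a)*\kappa_b| .
$$
Each sum has expectation at most $C^db^{-qd/2}N^{-1/2}$: the first by \eqref{pl} and \eqref{var}, the second by lemma 4. Theorem 2 is proved.

\bigskip
{\bf Proof of theorem 3.}

Suppose first that the marginal parameters lie in $\Theta_k$. Choose compact subsets $\Theta^{(m)}$ whose interiors increase to $\Theta_k$. At stage $m$, apply the method with $\Theta^{(m)}$, $H=b=1/m$ and $K=r=m$ to classify $x_{m+1},\dots,x_{N-m}$. Label the other observations arbitrarily. Theorem 2 gives a regret bound $C_m/\sqrt{N-2m}$, where $C_m$ depends only on the stage. Let $m=m(N)\to\infty$ so slowly that $m/N\to0$ and $C_m/\sqrt N\to0$.

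A fixed noise satisfies A2 and A3 with the constants of every sufficiently late stage. By the ergodic theorem, the regime frequencies and levels lie in $\Theta^{(m)}$ with probability tending to 1. Apply theorem 2 conditionally on $(s_n)$. Any continuous rule $g$ with a fixed window is among the competitors at all late stages, and $g_a*\kappa_b\to g_a$ pointwise. So the upper limit of the expected error is at most $1-\E g_{s_0}(Y_0)$.

By martingale convergence and the density of continuous rules in $L^1$, the infimum of this quantity over windows and continuous rules is $R^*$. No classifier has error below $R^*$, so the convergence follows.

For $k=2$ it remains to include the case $\epsilon=\Pp\{s_0=2\}=0$. Before applying the method, compute the third central sample moment of each coordinate. If all of them have modulus at most $N^{-1/4}$, declare every observation ordinary. By the covariance inequality, the sample moments of orders 1, 2 and 3 have variances $O(1/N)$ given $(s_n)$. For $\epsilon=0$, A1 shows that the test statistics are $O_P(N^{-1/2})$, and the error tends to $0=R^*$. For $0<\epsilon<1/2$ they converge in probability to the coordinates of $\epsilon(1-\epsilon)(1-2\epsilon)(h_2-h_1)^3$, one of which is nonzero. The test then changes the classifier with probability tending to zero. Theorem 3 is proved.

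\bigskip
{\bf Proof of theorem 5.}

Let $\mu=(1-\epsilon)\delta_0+\epsilon\delta_{h_2}$ and $\sigma=\mu-\delta_0$, and let $F_0$ be the law with density $f_0$. Since $\epsilon<1/2$, a geometric series gives a finite signed measure $\mu^{-1}$ with $\mu*\mu^{-1}=\delta_0$. The measure $\nu=\sigma*\mu^{-1}*F_0$ has total mass zero and density $(1-V/(1-\epsilon))f_0$. It satisfies $\sigma*F_0=\mu*\nu$.

1) We use induction on the block length $d$. For $d=1$ the laws are given. Suppose $p*Q=p'*Q'$ on $\R\times\R^{d-1}$, where $p,p'$ are regarded as laws of the levels. Then $u=p-p'$ and $u'=Q'-Q$ satisfy $u*Q=p'*u'$. For a multi-index $m$ put $u_m(dx)=\int y^mu(dx,dy)$, and define $u'_m$ in the same way.

Assume $(u,u')\ne(0,0)$. These measures have exponential moments, so $(u_m,u'_m)\ne(0,0)$ for some $m$. Take such an $m$ of least degree. The binomial formula then gives $u_m*F_0=\mu*u'_m$. The measure $u_m$ is supported on $\{0,h_2\}$, and it has mass zero by the induction hypothesis. Hence $u_m=a\sigma$ and $u'_m=a\nu$ for some $a\ne0$.

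The density of $u'_m$ with respect to $F_0$ is a difference of two conditional expectations of monomials in the noise. So it has finite moments of all orders, and the same is true of $V$. This contradicts the assumption.

Let $f_0$ be Gaussian. If $V$ belonged to $L^2(F_0)$, then $\mu^{-1}*F_0$ would have an entire Fourier transform. The function $\wt F_0$ would then vanish at the complex zeros of $\wt\mu$, which is false.

2) If $V$ is bounded and $a>0$ is small, then in the identity
$$
(\mu\otimes\mu+a\,\sigma\otimes\sigma)*(F_0\otimes F_0)=(\mu\otimes\mu)*(F_0\otimes F_0+a\,\nu\otimes\nu)
$$
all four factors are probability laws with the required marginals. For the Laplace density, $f_0(x-mh_2)/f_0(x)\le e^{m|h_2|}$, so $V$ is bounded when $\epsilon e^{|h_2|}<1-\epsilon$. Theorem 5 is proved.

\end{document}
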